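# Characterizing the Dirichlet Process by Conditional Means and One Further Relation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rolin (1992) characterized the Dirichlet process $F$ by the independence, for all sets $A$ and $B$, of $F(B\mid A)$ and the restriction of $F$ to $A^c$. We assume only that $F$ is nondegenerate and that the corresponding conditional means are constant. We then determine exactly when one further relation, imposed on a single nontrivial set $A$, forces $F$ to be a Dirichlet process. Firstly, one constant conditional variance does so if and only if the mean measure on $A^c$ is not carried by finitely many points. Secondly, the independence of $F(\cdot\mid A)$ and the restriction of $F$ to $A^c$ does so in all cases but one. In that case the mean measure is carried by three points, and $A$ contains two of them, of equal mass.

Keywords: Dirichlet process, neutrality, constant regression, random probability measure.

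AMS classification. Primary: 62E10. Secondary: 60G57, 62F15.

## 1. Introduction

Our first purpose is to remove the independence assumptions from Theorem 5.3 of Rolin (1992). That theorem requires each conditional probability $F(B\mid A)$ to be independent of all the masses outside $A$. We keep only the constancy of the conditional means, which we call neutrality in mean. For a nondegenerate $F$ whose mean measure is not finitely supported, we show that it is enough to add one constant conditional variance, for a suitably chosen pair $B\subset A$. The mean measure may be diffuse, purely atomic or mixed.

Our second purpose is to find the exact range of such statements. Theorem 5.4 considers three relations on a single set. For each it gives a necessary and sufficient condition, on the set and on the mean measure, under which the relation singles out the Dirichlet process among the nondegenerate processes that are neutral in mean.

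Rolin's theorem descends from the finite-dimensional results of Darroch and Ratcliff (1971), Fabius (1973) and James and Mosimann (1980). Later work reduced the independence relations to those attached to two partitions (Geiger and Heckerman (1997), Sakowicz and Wesołowski (2014)). Those hypotheses are not comparable with ours. The closest results are those of Seshadri and Wesołowski (2003), for three points, and Bobecka and Wesołowski (2007). They use constant regressions, but retain the mutual independence of the successive stick-breaking ratios or, for processes, neutrality to the right.

On an interval, the Dirichlet process with uniform mean is a quadratic harness (Bryc and Wesołowski (2009)). Characterizations in that theory, such as Wesołowski (1993), need no independence. They prescribe, however, the conditional variance on every subinterval of a continuous time axis.

## 2. The Dirichlet Process and Neutrality in Mean

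Let $F$ be a random probability measure on a standard Borel space $(S,\mathcal S)$, with mean $\mu(B)=E[F(B)]$. All sets are measurable. We write $F(f)=\int f\,dF$ and $\mathcal F_A=\sigma\{F(B):B\subset A\}$, and on $\{F(A)>0\}$ we put $F^A(B)=F(B\mid A)=F(B\cap A)/F(A)$. Note that $F(A)$ is $\mathcal F_{A^c}$-measurable.

A $\mu$-null set has $F$-mass zero a.s., so we disregard such sets. A *partition* always consists of finitely many cells of positive $\mu$-measure. Let $r(A)$ be the supremum of the number of cells in a partition of $A$. Thus $r(A)=m<\infty$ exactly when the restriction of $\mu$ to $A$ consists of $m$ atoms, and $r(S)=r(A)+r(A^c)$.

The law of $F$ is determined by its mixed moments on partitions of $S$. With $(x)_n=x(x+1)\cdots(x+n-1)$ and $0<\alpha<\infty$, the Dirichlet process $\mathcal Di(\alpha\mu)$ of Ferguson (1973) is given by

$$E\Big[\prod_i F(C_i)^{n_i}\Big]=\frac{\prod_i(\alpha\mu(C_i))_{n_i}}{(\alpha)_n},\qquad n=\sum_i n_i. \tag{2.1}$$

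Rolin's Theorem 5.3 states that a nondeterministic $F$ with $r(S)\ge3$ is a Dirichlet process if

$$F(B\mid A)\perp\!\!\!\perp\mathcal F_{A^c}\quad\text{for all }A,B\text{ with }0<\mu(A)<1. \tag{2.2}$$

He sets $F(B\mid A)=1$ on $\{F(A)=0\}$, so that (2.2) with $B=\emptyset$ forces $F(A)>0$ a.s.

**Definition 2.1.** *$F$ is neutral in mean if, for all disjoint sets $B$ and $C$,*

$$E\big[\mu(C)F(B)-\mu(B)F(C)\mid\mathcal F_{(B\cup C)^c}\big]=0. \tag{2.3}$$

*It is nondegenerate if $0<\operatorname{Var}F(B)<\mu(B)\mu(B^c)$ for some $B$. We denote by $\mathcal N(\mu)$ the class of random probability measures with mean $\mu$ that have both properties.* ∎

If $A=B\cup C$ and $F(A)>0$ a.s., then (2.3) says precisely that $E[F(B\mid A)\mid\mathcal F_{A^c}]$ is constant. It is a set-indexed form of the harness property.

For fixed $B\subset A$ with $0<\mu(B)<\mu(A)<1$, we consider three further relations.

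- **(V)** $E[F(B)^2\mid\mathcal F_{A^c}]=c\,F(A)^2$ for some constant $c$.
- **(I)** $F^A\perp\!\!\!\perp\mathcal F_{A^c}$, conditionally on the event $\{F(A)>0\}$.
- **(I′)** $F^A\perp\!\!\!\perp F(A)$, conditionally on the event $\{F(A)>0\}$.

Under (2.3), relation (V) says that $F(B\mid A)$, where defined, has constant conditional variance.

Let $G$ have the law of $F^A$ given $F(A)>0$. Since bounded variables are determined by their moments, (I) holds if and only if

$$E[R(F)\mid\mathcal F_{A^c}]=c_R\,F(A)^n \tag{2.4}$$

for every $n$ and every homogeneous polynomial $R(F)$ of degree $n$ in masses of subsets of $A$. Necessarily $c_R=E[R(G)]$. The same holds for (I′), with conditioning on $F(A)$.

The Dirichlet process satisfies (2.3), (V), (I) and (I′); see Rolin (1992), Corollary 5.4.

**Definition 2.2.** *The set $A$ is exceptional if $r(A)=2$, $r(A^c)=1$, and the two atoms in $A$ have equal mass.* ∎

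## 3. Moments under Neutrality in Mean

Let $\mu_1,\dots,\mu_k>0$ and $s_h(t)=\sum_i\mu_it_i^h$. For an integer partition $\lambda=(\lambda_1,\dots,\lambda_\ell)$, with sum $|\lambda|$, put $s_\lambda=\prod_j s_{\lambda_j}$.

**Lemma 3.1.** *If $n\le k$, the $s_\lambda$ with $|\lambda|=n$ form a basis of the space of homogeneous polynomials $Q(t_1,\dots,t_k)$ of degree $n$ such that, for all $i\ne j$,*

$$(\mu_j\partial_i-\mu_i\partial_j)Q=0\quad\text{on }\{t_i=t_j\}. \tag{3.1}$$

*If $n\le k-2$, the same is true when (3.1) is required only for the pairs containing one fixed index.*

**Proof:** Each $s_h$ satisfies (3.1), and hence so does each $s_\lambda$.

Call the number of nonzero exponents of a monomial $t^\nu$ its length, and put $\mu_\nu=\prod_{i:\nu_i>0}\mu_i$. Let $m_\lambda=\sum\mu_\nu t^\nu$, summed over the distinct rearrangements $\nu$ of $(\lambda,0,\dots,0)$. Then $s_\lambda$ is a positive multiple of $m_\lambda$ plus monomials of smaller length. The $m_\lambda$ are nonzero and have no monomial in common, so the $s_\lambda$ are linearly independent.

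Let $Q=\sum c(\nu)\mu_\nu t^\nu$ satisfy (3.1), and let $\ell$ be the largest length occurring in $Q$. Take $\nu$ of length $\ell$ with $\nu_i>0=\nu_j$, and obtain $\nu'$ by exchanging these two entries. Put $t_i=t_j=z$ in (3.1) and extract the coefficient of $z^{\nu_i-1}\prod_{h\ne i,j}t_h^{\nu_h}$. Only $\nu$ and $\nu'$ contribute, since any other contributor would have length $\ell+1$. As $\mu_j\mu_\nu=\mu_i\mu_{\nu'}$, we get $c(\nu)=c(\nu')$.

Thus, in length $\ell$, the coefficient $c$ is unchanged when an entry is moved to an empty place. If $\ell<k$, such moves produce every rearrangement. If $\ell=k$, then $n=k$ and the only exponent is $(1,\dots,1)$. In both cases the part of $Q$ of length $\ell$ is a combination of the $m_\lambda$. Subtracting the corresponding combination of the $s_\lambda$ lowers $\ell$, and we conclude by induction.

For the last assertion, only moves into or out of the fixed place are available. Empty that place first. Since $\ell\le k-2$, one of the other places is still empty, and any entry can be moved there through the fixed place. So every rearrangement is again reached. ∎

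Conditions of the form (3.1) are known as quasi-invariance conditions in the theory of Calogero–Moser systems. For their connection with weighted power sums, see Sergeev and Veselov (2004) and Etingof and Rains (2016). We need arbitrary positive weights, but only low degrees.

**Proposition 3.2.** *Let $F$ be neutral in mean. There are unique real numbers $p(\lambda)$, $|\lambda|\le r(S)$, with $p(\emptyset)=1$, such that for $n\le r(S)$ and simple functions $f_1,\dots,f_n$,*

$$E\Big[\prod_{i=1}^nF(f_i)\Big]=\sum_\pi p(\pi)\prod_{J\in\pi}\mu\Big(\prod_{i\in J}f_i\Big). \tag{3.2}$$

*Here $\pi$ runs over the set partitions of $\{1,\dots,n\}$, and $p(\pi)$ is the value of $p$ at the block sizes of $\pi$. Moreover, for $|\lambda|<r(S)$,*

$$p(\lambda)=p(\lambda,1)+\sum_{j=1}^{\ell}p(\lambda_1,\dots,\lambda_j+1,\dots,\lambda_\ell). \tag{3.3}$$

**Proof:** Take a partition $C_1,\dots,C_k$ of $S$ with $k\ge n$. Put $\mu_i=\mu(C_i)$, $f=\sum t_i\mathbf 1_{C_i}$ and $Q(t)=E[F(f)^n]$. When $t_i=t_j$, the variable $F(f)$ is $\mathcal F_{(C_i\cup C_j)^c}$-measurable, so (2.3) gives

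$$(\mu_j\partial_i-\mu_i\partial_j)Q=nE\big[\{\mu_jF(C_i)-\mu_iF(C_j)\}F(f)^{n-1}\big]=0.$$

Since $s_h(t)=\mu(f^h)$, Lemma 3.1 yields (3.2) for $f_1=\dots=f_n=f$, with unique coefficients. Passing to a common refinement shows that they do not depend on the partition. Both sides of (3.2) are symmetric and multilinear, so the general case follows by polarization.

Finally, write (3.2) at order $n+1$ with $f_{n+1}=1$. This shows that the right side of (3.3) is also a system of coefficients at order $n$. Uniqueness gives (3.3). ∎

Relation (3.3) is the addition rule for exchangeable partitions of Pitman (1995). We shall not need the $p(\lambda)$ to be nonnegative.

For $n=2$ we obtain $p(2)+p(1,1)=1$ and

$$\operatorname{Var}F(B)=p(2)\,\mu(B)\mu(B^c)\quad\text{for every }B. \tag{3.4}$$

Nondegeneracy therefore excludes only $F=\mu$, where $p(2)=0$, and random Dirac masses, where $p(2)=1$. For $F\in\mathcal N(\mu)$ we define

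$$\alpha=p(1,1)/p(2)\in(0,\infty). \tag{3.5}$$

Then $F$ and $\mathcal Di(\alpha\mu)$ have the same moments of orders one and two.

## 4. Some Examples That Are Not Dirichlet Processes

The examples of this section give the necessity parts of Theorem 5.4. We write $\varepsilon_x$ for the Dirac mass at $x$.

**Proposition 4.1.** *Let $N$ and $d$ be integers with $3\le N\le r(S)$ and $d\ge1$, and let $\alpha>0$. There is an $F\in\mathcal N(\mu)$, not a Dirichlet process, such that:*

*(i) on every partition of $S$ with fewer than $N$ cells, $F$ has the same law as $\mathcal Di(\alpha\mu)$;*

*(ii) whenever $B\subset A$, $0<\mu(B)<\mu(A)$ and $r(A^c)\le N-2$,*

$$E[F(B\mid A)^j\mid\mathcal F_{A^c}]=\frac{(\alpha\mu(B))_j}{(\alpha\mu(A))_j},\qquad 1\le j\le d.$$

**Proof:** We first note that $F=\sum_iP_i\varepsilon_{\xi_i}$ is neutral in mean whenever the $\xi_i$ are i.i.d. with law $\mu$ and independent of the weights. Indeed, condition on the weights, on the set $\{i:\xi_i\in A\}$, and on the $\xi_i$ lying outside $A$. This σ-field contains $\mathcal F_{A^c}$, and given it the remaining $\xi_i$ have law $\mu(\cdot\mid A)$. So for $B\subset A$ the conditional mean of $F(B)$ is $\mu(B\mid A)F(A)$.

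By Sethuraman (1994), such a series has law $\mathcal Di(\alpha\mu)$, for any $\mu$, when $P_i=T_i\prod_{j<i}(1-T_j)$ with $T_i$ i.i.d. $\mathrm{Be}(1,\alpha)$. It is the value at $x=(P_1,\dots,P_N)$ of

$$F_x=\sum_{i\le N}x_i\varepsilon_{\xi_i}+\Big(1-\sum_{i\le N}x_i\Big)F',$$

where $F'$ is the series built from $(T_i,\xi_i)_{i>N}$. The vector $(P_1,\dots,P_N)$ has a continuous positive density $\varphi_0$ on $\{x_i>0,\ \sum x_i<1\}$. Let $\varphi$ be a smooth probability density with compact support in this open set, and put

$$\Delta(x)=\prod_{1\le i<j\le N}(x_i-x_j)^{2d}.$$

For small $\delta>0$, the function $\varphi_0+\delta\,\Delta(\partial)\varphi$ is a probability density. Let $X$ have this density, independently of everything else, and put $F=F_X$. By the first paragraph, $F$ is neutral in mean, with mean $\mu$.

Take a partition $C_1,\dots,C_k$ with $k\le N$, put $Y(x)=(F_x(C_1),\dots,F_x(C_k))$, and let $\Psi$ be a polynomial. Integration by parts shows that $E[\Psi(Y(X))]$ differs from its Dirichlet value by

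$$\delta\,E\int\varphi(x)\,\Delta(\partial_x)\big[\Psi(Y(x))\big]\,dx. \tag{4.1}$$

If $\xi_i$ and $\xi_j$ lie in the same cell, where $i<j\le N$, then $(\partial_{x_i}-\partial_{x_j})Y=0$ and the integrand vanishes. When $k<N$ this always happens, which proves (i). In particular $F$ is nondegenerate, and $F(A)>0$ a.s. when $\mu(A)>0$.

When $k=N$, the points $\xi_1,\dots,\xi_N$ lie in distinct cells with positive probability. On that event the symmetry of $\Delta$ gives

$$\Delta(\partial_x)[\Psi(Y(x))]=(\Delta(\partial)\Psi)(Y(x)).$$

For (ii), use the partition formed by $B$, $A\setminus B$ and the atoms of $A^c$. Take

$$\Psi(y)=\{y_1^j-c_j(y_1+y_2)^j\}\,\psi(y_3,\dots,y_k),$$

where $c_j$ is the constant in (ii) and $\psi$ is any polynomial. Since $(\partial_1-\partial_2)^{2d}\Psi=0$, the quantity (4.1) vanishes. The Dirichlet value is also zero, and (ii) follows.

Finally take $k=N$ and $\Psi=\Delta$. Writing $\Delta=\sum\Delta_\nu x^\nu$, we have $\Delta(\partial)\Delta=\sum\nu!\,\Delta_\nu^2>0$, so (4.1) is positive. Hence $F$ is not $\mathcal Di(\alpha\mu)$, and (i) excludes any other parameter. ∎

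Taking $N=r(S)$ shows that, when $3\le r(S)<\infty$, no fixed finite number of conditional moments can replace (2.2), even if they are imposed for all $A$ and $B$. Taking $N=4\le r(S)$ shows that $\mathcal F_{A^c}$ cannot be replaced by $\sigma\{F(A)\}$ in (2.2).

**Proposition 4.2.** *If $A$ is exceptional, some $F\in\mathcal N(\mu)$ satisfies (I) and is not a Dirichlet process.*

**Proof:** Let $S=\{1,2,3\}$, $A=\{1,2\}$ and $\mu=(b,b,1-2b)$. We take $F=(WU,\,W(1-U),\,1-W)$, where $U$ and $W$ are independent with values in $(0,1)$, and $U$ is symmetric about $1/2$. Then (I) holds, and so does (2.3) for the points 1 and 2.

Put $u_n=E[U^n]$, $w_n=E[W^n]$ and $\kappa=(1-2b)/b$. Testing against $(WU)^n$, relation (2.3) for the points 2 and 3 becomes

$$\frac{w_{n+1}}{w_n}=\frac{u_n}{u_n+\kappa(u_n-u_{n+1})},\qquad n\ge0. \tag{4.2}$$

By symmetry, this is also the relation for the points 1 and 3. For $n=0$ it gives $w_1=2b$, so that $F$ has mean $\mu$. Hence (4.2) implies neutrality in mean.

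Let $\beta=3/\kappa$, and give $U$ a density proportional to $\{u(1-u)\}^{\beta-1}\{1+\delta u(1-u)\}$, with $\delta>0$. This is not a beta density. With $z=n+2\beta$ and $K_n$ a constant multiple of $\Gamma(n+\beta)/\Gamma(z+3)$, the beta integral gives

$$u_n=K_n(z+2)\{z(z+1)+\delta\beta(z-\beta)\},$$

$$u_n-u_{n+1}=K_n\beta\{(z+1)(z+2)+\delta(\beta+1)(z-\beta)\}.$$

The right side of (4.2) is therefore a ratio of real monic cubics. At $\delta=0$ they are $z(z+1)(z+2)$ and $(z+1)(z+2)(z+3)$. Each has simple real roots, so for small $\delta$ the ratio equals

$$\prod_{i=1}^3\frac{n+\rho_i}{n+\tau_i},$$

with $\rho_i$ real and close to $2\beta+i-1$, and $\tau_i$ real and close to $2\beta+i$. In particular $0<\rho_i<\tau_i$. Let $W$ be a product of independent $\mathrm{Be}(\rho_i,\tau_i-\rho_i)$ variables. Then (4.2) holds and $F$ is nondegenerate. It is not a Dirichlet process because $U$ is not beta distributed. ∎

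The last example will show that the order reached in Theorem 5.1 cannot be raised in general.

**Proposition 4.3.** *Let $\mu$ be uniform on $\{1,\dots,k\}$, $k\ge3$, and let $A=\{1,2\}$, $B=\{1\}$. Some $F\in\mathcal N(\mu)$ satisfies (V) and violates (2.1), with $\alpha$ as in (3.5), at order $k+1=r(A^c)+3$.*

**Proof:** Put

$$q(t)=\int_{t_1}^{t_2}\prod_{i=1}^k(z-t_i)\,dz.$$

Substitute $z=t_1+u(t_2-t_1)$. This shows that $q$ is a nonzero homogeneous polynomial of degree $k+1$ in the differences $t_i-t_j$, divisible by $(t_1-t_2)^3$. The integrand vanishes at both endpoints, so $\partial_iq=-\int_{t_1}^{t_2}\prod_{h\ne i}(z-t_h)\,dz$. Hence $(\partial_i-\partial_j)q=0$ on $\{t_i=t_j\}$.

On the simplex $\sum y_i=1$, let $\varphi_0$ be the density of $\mathcal Di(\alpha\mu)$, for any $\alpha>0$. Let $\varphi$ be a smooth symmetric density with compact support in the interior. The operator $q(-\partial)$ acts along the simplex, and $\varphi_0+\delta q(-\partial)\varphi$ is a density for small $\delta>0$. Let $F$ have this density. Its moment generating function is $M=M_0+\delta qM_\varphi$, where $M_0$ and $M_\varphi$ are those of $\varphi_0$ and $\varphi$.

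Since $M_0$ and $M_\varphi$ are symmetric, $(\partial_i-\partial_j)M=0$ on $\{t_i=t_j\}$. By uniqueness of Laplace transforms, this is (2.3) for the points $i$ and $j$. Conditioning further and summing gives (2.3) in general.

Likewise, (V) is equivalent to $\{\partial_1^2-c(\partial_1+\partial_2)^2\}M=0$ on $\{t_1=t_2\}$. This holds for $M_0$ with the Dirichlet value of $c$, and for $qM_\varphi$ because of the factor $(t_1-t_2)^3$. Finally, the Taylor series of $M$ and $M_0$ first differ at order $k+1$. ∎

The polynomial $q$ comes from the integral formula for quasi-invariants of Felder and Veselov (2003).

## 5. Characterization of the Dirichlet Process by One Further Relation

Throughout this section, $\alpha$ is defined by (3.5).

**Theorem 5.1.** *Let $F\in\mathcal N(\mu)$ satisfy (V) for one pair $B\subset A$ with $0<\mu(B)<\mu(A)<1$. Then (2.1) holds on every partition of $S$ for all $n\le r(A^c)+2$. In particular, $F\sim\mathcal Di(\alpha\mu)$ if $r(A^c)=\infty$.*

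**Proof:** Put $a=\mu(A)$, $b=\mu(B)$ and $N=r(A^c)+2\le r(S)$. Let $n\le r(A^c)$, and let $g$ be a simple function vanishing on $A$. By (V),

$$E\big[\{F(B)^2-cF(A)^2\}F(g)^n\big]=0.$$

Expand this by (3.2). A block containing both an indicator and a copy of $g$ contributes zero, so

$$\sum_\pi\big\{(b-ca)\,p(\pi,2)+(b^2-ca^2)\,p(\pi,1,1)\big\}\prod_{J\in\pi}\mu(g^{|J|})=0,$$

where $\pi$ runs over the set partitions of $\{1,\dots,n\}$. By the linear independence in Lemma 3.1, applied to a partition of $A^c$ with at least $n$ cells, every expression in braces vanishes.

The two coefficients in the braces are not both zero, because $b/a\ne b^2/a^2$. The case $n=0$ and (3.5) fix their ratio. Therefore

$$p(\lambda,1,1)=\alpha\,p(\lambda,2),\qquad|\lambda|\le N-2. \tag{5.1}$$

Introduce variables $x_1,x_2,\dots$, where $x_j$ has weight $j$. On polynomials of weight at most $N$, define a linear form by $L(x_{\lambda_1}\cdots x_{\lambda_\ell})=p(\lambda)$. Let $D$ be the derivation with $Dx_j=x_{j+1}$. Then (3.3) reads

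$$L(DQ)=L(Q)-L(x_1Q)\quad\text{for }Q\text{ of weight less than }N.$$

Call a weight-homogeneous polynomial $R$ *null* if $L(QR)=0$ for every monomial $Q$ such that $QR$ has weight at most $N$. Homogeneous multiples of null polynomials are null, and so are sums of null polynomials of equal weight. If $R$ is null, then so is $DR$, since

$$L(Q\,DR)=L(QR)-L(x_1QR)-L(R\,DQ)=0$$

whenever $Q\,DR$ has weight at most $N$.

Write $\equiv$ for equality modulo null polynomials. By (5.1), $x_2\equiv x_1^2/\alpha$. If $x_j\equiv(j-1)!\,\alpha^{1-j}x_1^j$, applying $D$ gives

$$x_{j+1}\equiv j!\,\alpha^{1-j}x_1^{j-1}x_2\equiv j!\,\alpha^{-j}x_1^{j+1}.$$

So this relation holds for every $j$, and for $|\lambda|=n\le N$,

$$p(\lambda)=L(x_1^n)\prod_j(\lambda_j-1)!\,\alpha^{1-\lambda_j}.$$

Taking all $f_i=1$ in (3.2) gives $\sum_\pi p(\pi)=1$, which fixes $L(x_1^n)$. Thus $\alpha$ and $\mu$ determine all moments of order at most $N$. The process $\mathcal Di(\alpha\mu)$ satisfies the same hypotheses, so these are its moments. ∎

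In statistical terms, every sample of size at most $r(A^c)+2$ from $F$ has exactly the law of a sample from the Dirichlet process.

We turn to the independence relations. For $a=\mu(A)\in(0,1)$, put

$$W=F(A),\qquad w_n=E[W^n],\qquad\gamma_n=\frac{w_n-w_{n+1}}{(1-a)\,w_{n+1}}.$$

For $\mathcal Di(\alpha\mu)$, we have

$$\gamma_n=\frac{\alpha}{\alpha a+n}. \tag{5.2}$$

By (3.4), every $F\in\mathcal N(\mu)$ satisfies (5.2) for $n=0$ and $n=1$.

**Lemma 5.2.** *Let $F\in\mathcal N(\mu)$ satisfy (I′) for a set $A$ with $0<\mu(A)<1$.*

*(i) The laws of $W$ and $G$ are determined by $\mu$ and the sequence $(\gamma_n)$.*

*(ii) If $A$ contains a set $C$ with $0<\mu(C)<a/2$, then (5.2) holds for all $n$. Hence $W$ and $G$ have the same laws as under $\mathcal Di(\alpha\mu)$.*

**Proof:** Let $C\subset A$, and let $R$ be homogeneous of degree $n$ in masses of subsets of $A\setminus C$. Relation (2.3) for $C$ and $A^c$ gives

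$$(1-a)E[F(C)R(F)]=\mu(C)E[(1-W)R(F)].$$

By (I′), this means $E[G(C)R(G)]=\gamma_n\mu(C)E[R(G)]$, that is,

$$E[G(A\setminus C)R(G)]=\{1-\gamma_n\mu(C)\}E[R(G)]. \tag{5.3}$$

Iterate (5.3) and expand $G(C)^j=\{1-G(A\setminus C)\}^j$. This expresses $E[G(C)^jR(G)]$ as $E[R(G)]$ times a factor depending only on $j$, $n$, $\mu(C)$ and the sequence $\gamma$. Removing the cells of a partition one at a time determines every moment of $G$. The $\gamma_n$ also determine the $w_n$. This proves (i).

For (ii), put $b=\mu(C)$, $b'=a-b>b$, $U=G(C)$, $u_n=E[U^n]$ and $v_n=E[(1-U)^n]$. By (5.3),

$$u_{n+1}=(1-b'\gamma_n)u_n,\qquad v_{n+1}=(1-b\gamma_n)v_n. \tag{5.4}$$

Substituting these in the binomial expansion of $v_{n+1}$ gives

$$\gamma_n\{bv_n+(-1)^nb'u_n\}=v_n+(-1)^nu_n-\sum_{j=0}^n(-1)^j\binom{n+1}{j}u_j. \tag{5.5}$$

Let $n\ge2$, and suppose that $\gamma_0,\dots,\gamma_{n-1}$ have their Dirichlet values. By (5.4), so do $u_j$ and $v_j$ for $j\le n$. In particular,

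$$\frac{bv_n}{b'u_n}=\frac{(\alpha b'+1)_{n-1}}{(\alpha b+1)_{n-1}}>1.$$

Thus (5.5) has a unique solution $\gamma_n$. The Dirichlet process satisfies the same equation, so this solution is (5.2). ∎

Asymmetry is used in the same way to solve a moment recursion by Last (2018), in the proof of his Theorem 3.1. The next lemma shows that, under (2.3), relation (I) passes from a set to all larger sets.

**Lemma 5.3.** *Let $F$ be neutral in mean and satisfy (I) for a set $A$ with $r(A)\ge2$. Then (I) holds for every $A'\supset A$, and the law of $F$ is determined by $\mu$ and the law of $G$.*

**Proof:** Take a partition $C_1,\dots,C_k$ of $A'$ whose first $h\ge2$ cells partition $A$. Put $Y_i=F(C_i)$ and $\mu_i=\mu(C_i)$. Write $Z\approx Z'$ when $Z$ and $Z'$ have the same conditional mean given $\mathcal F_{(A')^c}$. We claim that every monomial of degree $n$ satisfies

$$Y^\nu\approx\kappa(\nu)W^n, \tag{5.6}$$

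with a constant $\kappa(\nu)$ determined by $\mu$ and the law of $G$. We use induction on $d=\sum_{j>h}\nu_j$.

By (2.4),

$$Y^\nu\approx E\Big[\prod_{i\le h}G(C_i)^{\nu_i}\Big]\,W^{n-d}\prod_{j>h}Y_j^{\nu_j}.$$

This settles $d=0$. Since $E[G(C_1)]=\mu_1/\mu(A)>0$, we have $E[G(C_1)^{n-d}]>0$. The same relation therefore reduces the general case to $(\nu_1,\dots,\nu_h)=(n-d,0,\dots,0)$.

In that case, if $d\ge1$, choose $j>h$ with $\nu_j\ge1$. Write $Y^\nu=Y_j^{\nu_j}Z$, where $Z$ involves neither $Y_2$ nor $Y_j$. Relation (2.3) for $C_2$ and $C_j$ gives

$$(\mu_2Y_j-\mu_jY_2)(Y_2+Y_j)^{\nu_j-1}Z\approx0.$$

The left side is $\mu_2Y^\nu$ plus a combination of monomials of degree $n$ with smaller $d$. This proves (5.6).

Expanding $F(A')^n=(\sum Y_i)^n$ now gives $F(A')^n\approx\kappa_nW^n$, and taking expectations shows that $\kappa_n>0$. Since $F(A')$ is $\mathcal F_{(A')^c}$-measurable,

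$$E[Y^\nu\mid\mathcal F_{(A')^c}]=\frac{\kappa(\nu)}{\kappa_n}F(A')^n.$$

This is (2.4) for $A'$. For $A'=S$, it determines all the moments of $F$. ∎

We say that a relation *characterizes the Dirichlet process in* $\mathcal N(\mu)$ if the members of $\mathcal N(\mu)$ satisfying it are exactly the processes $\mathcal Di(\alpha\mu)$, $0<\alpha<\infty$. The following is our main result.

**Theorem 5.4.** *Let $\mu$ be a probability measure on $(S,\mathcal S)$, and fix $B\subset A$ with $0<\mu(B)<\mu(A)<1$.*

*(i) Relation (V) characterizes the Dirichlet process in $\mathcal N(\mu)$ if and only if $r(A^c)=\infty$.*

*(ii) Relation (I) does so if and only if $A$ is not exceptional.*

*(iii) Relation (I′) does so if and only if either $r(A)=\infty$, or $r(A^c)=1$ and $A$ is not exceptional.*

**Proof:** (i) Sufficiency is Theorem 5.1. Necessity is Proposition 4.1 with $N=r(A^c)+2$ and $d=2$.

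(ii) Necessity is Proposition 4.2. For sufficiency, suppose first that $A$ does not consist of two atoms of equal mass. Since $r(A)\ge2$, it then contains a set $C$ with $0<\mu(C)<\mu(A)/2$. By Lemma 5.2, $G$ has the same law as under $\mathcal Di(\alpha\mu)$. By Lemma 5.3, so does $F$.

If $A$ consists of two equal atoms and is not exceptional, then $r(A^c)\ge2$. Adjoin to $A$ one cell of a two-cell partition of $A^c$. The resulting set $A'$ has $r(A')\ge3$ and $\mu(A')<1$, and it satisfies (I) by Lemma 5.3. The first case applies to $A'$.

(iii) If $r(A^c)=1$, then (I′) and (I) coincide, and (ii) applies.

Suppose $r(A)=\infty$. For a simple $f$ vanishing outside $A$, we have $E[F(f)^n]=w_nE[G(f)^n]$, which has its Dirichlet value by Lemma 5.2. The linear independence in Lemma 3.1, applied to partitions of $A$, shows that every $p(\lambda)$ has its Dirichlet value. By (3.2), $F\sim\mathcal Di(\alpha\mu)$.

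In the remaining case, $r(A)<\infty$ and $r(A^c)\ge2$. Apply Proposition 4.1 with $N=r(A)+2$. The atoms of $A$, together with $A^c$, form a partition with $N-1$ cells. The resulting process therefore satisfies (I′) without being a Dirichlet process. ∎

To our knowledge, Theorems 5.1 and 5.4 are new. In the exceptional case, one additional variance restores the conclusion. This three-point statement is of the kind proved by Seshadri and Wesołowski (2003), and we include it only for completeness.

**Corollary 5.5.** *Let $S=\{1,2,3\}$, with all three masses of $\mu$ positive. If $F\in\mathcal N(\mu)$ satisfies (I) for $A=\{1,2\}$ and (V) for the pair $\{2\}\subset\{2,3\}$, then $F\sim\mathcal Di(\alpha\mu)$.*

**Proof:** Put $u_n=E[G(\{1\})^n]$, $b'=\mu(\{2\})$ and $a'=\mu(\{2,3\})$. Testing (V) against $F(\{1\})^n$ gives

$$w_{n+2}(u_n-2u_{n+1}+u_{n+2})=c\,(w_nu_n-2w_{n+1}u_{n+1}+w_{n+2}u_{n+2}).$$

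By (5.3), $u_{n+1}/u_n=1-b'\gamma_n$, and by definition $w_n/w_{n+1}=1+(a'-b')\gamma_n$. Dividing by $w_{n+2}u_n$, we obtain

$$(b'-ca')(\gamma_n-\gamma_{n+1})+(b'^2-ca'^2)\gamma_n\gamma_{n+1}=0.$$

The two coefficients are not both zero, and the known values of $\gamma_0$ and $\gamma_1$ fix their ratio. Hence $\gamma_n\gamma_{n+1}=\alpha(\gamma_n-\gamma_{n+1})$ for all $n$, which gives (5.2). Lemmas 5.2(i) and 5.3 complete the proof. ∎

Rolin's theorem follows in every case, since his hypotheses imply $F\in\mathcal N(\mu)$ and (V) for every pair. If $r(S)=\infty$, choose $A$ with $r(A)\ge2$ and $r(A^c)=\infty$, and apply Theorem 5.4(i). If $3\le r(S)<\infty$, let $A$ consist of two atoms. Then (2.2) gives (I), and Theorem 5.4(ii) or Corollary 5.5 applies.

On a countably infinite space, most of the conditional means can be dropped as well. One regression per point and one variance are enough.

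**Corollary 5.6.** *Let $S=\{0,1,2,\dots\}$, and suppose that $Y_i=F(\{i\})>0$ a.s. for every $i$. For $i\ge1$, put*

$$U_i=\frac{Y_i}{Y_0+Y_i},\qquad\mathcal G_i=\sigma\{Y_h:h\ne0,i\}.$$

*Then $F$ is a Dirichlet process if and only if every $E[U_i\mid\mathcal G_i]$ is constant and $\operatorname{Var}(U_1\mid\mathcal G_1)$ is a positive constant.*

**Proof:** Only sufficiency needs proof. Put $\mu_i=E[Y_i]$. Multiplying by $Y_0+Y_i$ and taking expectations shows that $E[U_i\mid\mathcal G_i]=\mu_i/(\mu_0+\mu_i)$.

For $k\ge n+2$, the polynomial $E[(\sum_{h<k}t_hY_h)^n]$ therefore satisfies (3.1) for the pairs containing $0$. By the last assertion of Lemma 3.1, it satisfies (3.1) for all pairs. Setting $t_i=t_j=0$ and varying $n$ and $k$, we find that $\mu_jY_i-\mu_iY_j$ is orthogonal to every monomial in the other coordinates. This is (2.3) for the points $i$ and $j$. Conditioning further and summing gives (2.3) in general.

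Since $U_1$ is not constant, one of $Y_0,Y_1$ is a nonconstant variable with values in $(0,1)$. So $F$ is nondegenerate, and Theorem 5.1 applies with $B=\{1\}$ and $A=\{0,1\}$. ∎

None of the regressions with $i\ge2$ can be omitted. To see this, give $Y_i$ a law on $(0,1)$ that is not beta, and distribute the mass $1-Y_i$ over the other points by an independent Dirichlet process. All the remaining conditions then hold.
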